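# Uniform convergence rates of the Newton method for vector optimization and the faces of the polar cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which ordering cones the Newton method of Graña Drummond, Raupp and Svaiter has a convergence rate independent of the objective function. The scalarizations given by a subbase $C$ of the polar cone are assumed to be self-concordant, and any steplength that does not increase the objective is allowed. When $C$ consists of generators of extreme rays, we prove that uniform quadratic convergence of the Newton decrement is possible if and only if the polar cone has no two-dimensional face. When $C$ is semialgebraic and lies in a hyperplane, and the initial gap is bounded, the worst-case number of steps needed for accuracy $\varepsilon$ is either $O(\ln\ln(1/\varepsilon))$ or $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. An explicit tangency condition on $C$ decides which case occurs.

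**Keywords:** vector optimization; Newton method; self-concordance; faces of convex cones; worst-case complexity

## 1 Introduction

The scalar Newton method is invariant under affine changes of variables, and Nesterov and Nemirovskii [9] gave it an analysis with the same invariance. For self-concordant functions, a damped step squares the Newton decrement up to an absolute constant. Accuracy $\varepsilon$ is thus reached in $O(1+\Delta+\ln\ln(1/\varepsilon))$ steps, where $\Delta$ is the initial gap. No condition number appears.

The method was extended to multicriteria problems by Fliege, Graña Drummond and Svaiter [5], and to the order induced by a general cone $K$ by Graña Drummond, Raupp and Svaiter [7]. In [7] one fixes a *subbase*, that is, a compact set $C$ of nonzero generators of the polar cone $K^*$. The Newton direction minimizes the largest of the quadratic models of the variations of $\langle w,F\rangle$, $w\in C$. Convergence is quadratic for every cone, with a constant that depends on the strong convexity and Lipschitz moduli of $F$.

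Later analyses also measure smoothness in a fixed norm. They include the Kantorovich-type theory of Wang, Hu, Yu, Li and Yang [11], and the global rates for regularized Newton methods of Ghosh [6] and of Wu, Wang and Hu [12]. The effect of the generators of $K^*$ on first-order methods was studied by Chen, Liu, Tang and Yang [2].

In this work we ask *for which ordering cones the condition-free scalar theory survives*. We assume that $\langle w,F\rangle$ is self-concordant for each $w\in C$, just as the hypothesis of [7] is strong convexity for each $w\in C$. We keep the direction of [7], and allow any steplength that does not increase $F$. One obstacle is familiar: convex combinations may spoil self-concordance constants (see, e.g., [4]). We show that the geometry of the cone determines whether this happens and what it costs.

* If $K^*$ has no two-dimensional face, an explicit steplength gives uniform quadratic convergence. The constants are absolute when $C$ lies in a hyperplane. This covers the semidefinite cones and the Lorentz cones of dimension at least three. When $C$ consists of generators of extreme rays, the condition on faces is also necessary (Corollary 3.3).
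* For every subbase and bounded initial gap, $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ steps suffice (Theorem 4.1).
* This bound, with its constant $2$, is optimal if $C$ has a *cusp* and is finite or lies in a hyperplane (Theorem 5.4). Every finite subbase in dimension at least two has a cusp. The hard examples have about $\log_2(1/\varepsilon)$ variables.
* If $C$ is semialgebraic and has no cusp, $O(1+\Delta+\ln\ln(1/\varepsilon))$ steps suffice (Theorem 6.2).

The upper bounds use explicit steplengths in place of the Armijo rule of [7]. The lower bounds apply to that rule as well. We know of no earlier result relating the rate of this method to the faces of the cone.

## 2 Notation and auxiliary results

Let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior, and write $a\preceq b$ for $b-a\in K$. Let $C\subset K^*\setminus\{0\}$ be compact, with $\operatorname{cone}(\operatorname{conv}C)=K^*$. In particular, $C$ spans $\mathbb R^m$. We abbreviate $a_w:=\langle w,a\rangle$, and call $C$ *flat* if there is $u$ with $u_w=1$ for all $w\in C$. We call $(a,z)\in K\times\mathbb R^m$ a *$C$-pair* if
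$$|z_w|\le a_w^{3/2}\qquad\forall\,w\in C.$$

Let $U\subset\mathbb R^n$ be open and convex, let $F:U\to\mathbb R^m$ be $\mathcal C^3$, and put $\Psi_w:=\langle w,F\rangle$. We say that $F$ is *$C$-self-concordant* if

* $\nabla^2\Psi_w$ is positive definite on $U$ for all $w\in C$;
* $\big(D^2F(x)[h,h],\frac12D^3F(x)[h,h,h]\big)$ is a $C$-pair for all $x$ and $h$;
* $\|F(x)\|\to\infty$ as $x$ tends to a boundary point of $U$.

The second condition is the usual self-concordance of each $\Psi_w$, $w\in C$. A strongly $K$-convex $\mathcal C^3$ map on $\mathbb R^n$ with Lipschitz second derivative belongs to this class after multiplication by a constant. From now on, $F$ is $C$-self-concordant.

Define $\|h\|_{w,x}:=(h^T\nabla^2\Psi_w(x)h)^{1/2}$ and $\|h\|_x:=\max_{w\in C}\|h\|_{w,x}$. We use two standard facts [9, Section 2.1]. For $w\in C$, $t\ge0$ and $x+th\in U$,
$$\|h\|_{w,x+th}\ge\frac{\|h\|_{w,x}}{1+t\|h\|_{w,x}}.\tag{1}$$
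If, in addition, $\tau\ge\|h\|_{w,x}$ and $t\tau<1$, then
$$(1-t\tau)^2\,\nabla^2\Psi_w(x)\le\nabla^2\Psi_w(x+th)\le(1-t\tau)^{-2}\,\nabla^2\Psi_w(x).\tag{2}$$
By linearity, (2) holds for all $w\in K^*$ when $\tau=\|h\|_x$.

The *Newton direction* $s(x)$ and the value $\theta(x)$ are the minimizer and the minimum of
$$s\mapsto\max_{w\in C}\psi_w(x,s),\qquad \psi_w(x,s):=\nabla\Psi_w(x)^Ts+\tfrac12\|s\|_{w,x}^2 .$$
By [7, Lemma 3.2], whose proof uses only the derivatives at $x$, there is an *implicit weight* $\tilde w\in\operatorname{conv}C$ such that $s(x)$ minimizes $\psi_{\tilde w}(x,\cdot)$, with value $\theta(x)$. Let $\lambda_w(x):=(-2\min_s\psi_w(x,s))^{1/2}$ be the Newton decrement of $\Psi_w$. The *Newton decrement* of $F$ is
$$\lambda(x):=\sqrt{-2\theta(x)}=\|s(x)\|_{\tilde w,x}=\lambda_{\tilde w}(x)=\min_{w\in\operatorname{conv}C}\lambda_w(x).\tag{3}$$
We also put $r(x):=\|s(x)\|_x\ge\lambda(x)$.

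The level set and the gap at $x$ are
$$\mathcal L(x):=\{y\in U\mid F(y)\preceq F(x)\},\qquad \Delta(x):=\sup\{\Psi_w(x)-\Psi_w(y)\mid w\in C,\ y\in\mathcal L(x)\}.$$
A steplength $t\ge0$ is *admissible* if $x+ts(x)\in\mathcal L(x)$. By convexity, the admissible steplengths form an interval. The gap does not increase under admissible steps.

Finally, $N_C(\varepsilon,\Delta)$ is the least $N$ with the following property: for every $n$, every $C$-self-concordant $F$ and every $x^0$ with $\Delta(x^0)\le\Delta$, some sequence $x^{k+1}=x^k+t_ks(x^k)$ with admissible $t_k$ satisfies $\min_{k\le N}\lambda(x^k)\le\varepsilon$.

Our first lemma adapts the damped-step estimates of [9].

**Lemma 2.1.** *Let $s=s(x)$, $\tau\ge0$, $t\in(0,1]$ and $t\tau<1$.*

1. *Suppose that $\|s\|_{w,x+t's}\le\|s\|_{w,x}/(1-t'\tau)$ for all $w\in C$ and all $t'\in[0,t]$ with $x+t's\in U$. Then $x+ts\in U$ and*
$$\Psi_w(x+ts)-\Psi_w(x)\le t\theta(x)-\frac t2\Big(1-\frac t{1-t\tau}\Big)\|s\|_{w,x}^2\qquad\forall\,w\in C.$$
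2. *If $x+ts\in U$ and (2) holds along $[x,x+ts]$ for $w=\tilde w$ and $h=s$, then*
$$\lambda(x+ts)\le\frac1{1-t\tau}\Big(1-t+\frac{t^2\tau}{1-t\tau}\Big)\lambda(x).$$

*For $t=1/(1+\tau)$, the two bounds equal $t\theta(x)$ and $2\tau\lambda(x)$.*

*Proof.* In item 1, $F$ is bounded on the part of the segment that lies in $U$, so the segment cannot reach $\partial U$. The inequality follows from Taylor's formula, since $\nabla\Psi_w(x)^Ts\le\theta(x)-\frac12\|s\|^2_{w,x}$ and
$$\int_0^t\frac{t-t'}{(1-t'\tau)^2}\,dt'\le\frac{t^2}{2(1-t\tau)}.$$

For item 2, write
$$\nabla\Psi_{\tilde w}(x+ts)=(1-t)\nabla\Psi_{\tilde w}(x)+\int_0^t\big[\nabla^2\Psi_{\tilde w}(x+t's)-\nabla^2\Psi_{\tilde w}(x)\big]s\,dt'.$$
In the norm dual to $\|\cdot\|_{\tilde w,x}$, the integral is at most $\lambda(x)t^2\tau/(1-t\tau)$, by (2). Passing to the dual norm at $x+ts$ costs a factor $1/(1-t\tau)$. Now apply (3). □

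Take $\tau=r=r(x)$. The *long step* $t=1/(1+r)$ is admissible, and gives
$$\lambda(x+ts)\le2r\lambda(x),\qquad \Psi_w(x)-\Psi_w(x+ts)\ge\frac{\lambda(x)^2}{2(1+r)}\quad\forall\,w\in C.\tag{4}$$
The *short step* $t=1/(2+2r)$ is admissible, and gives
$$\lambda(x+ts)\le2\lambda(x),\qquad \max_{w\in C}\,[\Psi_w(x)-\Psi_w(x+ts)]\ge\frac{r^2}{4(2+r)}.\tag{5}$$

**Lemma 2.2.** *Let $\Delta(x)\le\Delta$ and $R:=2e^{2\Delta+1}$. For all $y,y'\in\mathcal L(x)$:*

1. *$r(x)\le4\Delta+2\le R-1$.*
2. *$1+\|y-y'\|_{y'}\le R$.*
3. *$\|y-x\|_{\tilde w,x}\le2R\lambda(x)$ and $\Psi_{\tilde w}(x)-\Psi_{\tilde w}(y)\le R\lambda(x)^2/2$.*

*Proof.* Item 1 follows from (5), because $r^2/(2+r)\ge r-2$.

For item 2, take $w\in C$, $\rho=\|y-y'\|_{w,y'}$ and $\phi(t)=\Psi_w(y'+t(y-y'))$. By (1),
$$2\Delta\ge\phi(0)+\phi(1)-2\phi(\tfrac12)\ge\int_0^{1/2}\frac{t\rho^2\,dt}{(1+t\rho)^2}\ge\ln(1+\rho/2)-1.$$

For item 3, let $h=y-x$. Integrating (1) and averaging over $w$, we obtain
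$$0\ge\Psi_{\tilde w}(y)-\Psi_{\tilde w}(x)\ge-\lambda(x)\|h\|_{\tilde w,x}+\frac{\|h\|_{\tilde w,x}^2}{2(1+\|h\|_x)}.$$
Both claims now follow from item 2. □

By (4) and Lemma 2.2, the merit function $\sup_y\min_{w\in C}[\Psi_w(x)-\Psi_w(y)]$ of Tanabe, Fukuda and Yamashita [10] lies between $\lambda(x)^2/(2R)$ and $R\lambda(x)^2/2$. Thus $\lambda(x)$ measures how far $F(x)$ is from being weakly efficient.

## 3 Uniform quadratic convergence

For $M\ge1$, we call $C$ *$M$-stable* if every $C$-pair satisfies $|z_w|\le Ma_w^{3/2}$ for all $w\in\operatorname{conv}C$. We call $C$ *stable* if this holds for some $M$. We first relate stability to the faces of $K^*$. Item 1 below uses the description of the extreme points of a hyperplane section due to Dubins [3].

**Lemma 3.1.**

1. *If $K^*$ has no two-dimensional face, then every subbase is stable and every flat subbase is $1$-stable.*
2. *If some two-dimensional face of $K^*$ meets $C$ only in its two extreme rays, then $C$ is not stable.*

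*Proof.* For $u\in\operatorname{int}K$, the map $w\mapsto w/u_w$ sends $C$ onto a flat subbase, and $\operatorname{conv}C$ onto the convex hull of that subbase. It changes the ratios $|z_w|/a_w^{3/2}$ by factors bounded away from $0$ and $\infty$. So we may assume that $C$ is flat. Then $B:=\operatorname{conv}C$ is a base of $K^*$, and its edges correspond to the two-dimensional faces of $K^*$.

For item 1, take a $C$-pair $(a,z)$ and $w\in B$. On the section $\{w'\in B\mid a_{w'}=a_w\}$, the function $|z_{w'}|$ attains its maximum at an extreme point $w^*$ of the section. Consider the face of $B$ whose relative interior contains $w^*$. If its dimension were at least two, it would contain a segment of the section centered at $w^*$, which is impossible. Dimension one is excluded by hypothesis. Hence $w^*$ is an extreme point of $B$, so $w^*\in C$ and
$$|z_w|\le|z_{w^*}|\le a_{w^*}^{3/2}=a_w^{3/2}.$$

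For item 2, let $[w^0,w^1]$ be an edge of $B$ that meets $C$ only at its endpoints. Choose $z$ with $z_{w^0}=0$ and $z_{w^1}=1$, and let $w=(1-\mu)w^0+\mu w^1$, with $0<\mu<1$. Since the edge is a face, the only point above $w$ in the compact convex set
$$\operatorname{conv}\{(w',|z_{w'}|^{2/3})\mid w'\in C\}$$
is $(w,\mu)$. A hyperplane strictly separating this set from $(w,2\mu)$ is therefore the graph of an affine function. On $B$ this function has the form $w'\mapsto a_{w'}$, and it satisfies $a_{w'}\ge|z_{w'}|^{2/3}$ on $C$ and $a_w<2\mu$. So $(a,z)$ is a $C$-pair with $z_w/a_w^{3/2}>(8\mu)^{-1/2}$. Let $\mu\to0$. □

We say that the Newton direction is *uniformly quadratic* for $C$ if there is a constant $A$ such that, for every $C$-self-concordant $F$ and every $x\in U$, some admissible $t$ gives $\lambda(x+ts(x))\le A\lambda(x)^2$.

**Theorem 3.2.** *The Newton direction is uniformly quadratic for $C$ if and only if $C$ is stable. If $C$ is $M$-stable and $t=1/(1+3M\lambda(x))$, then $x^+=x+ts(x)\in U$,*
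$$\lambda(x^+)\le6M\lambda(x)^2\qquad\text{and}\qquad\Psi_w(x^+)\le\Psi_w(x)+t\theta(x)\quad\forall\,w\in C.$$

*Proof.* Assume first that $C$ is $M$-stable. We claim that every $C$-pair with $a\in\operatorname{int}K$ satisfies
$$|z_w|\le3M\,a_{\tilde w}^{1/2}\,a_w\qquad\forall\,w,\tilde w\in\operatorname{conv}C.\tag{6}$$
This is clear if $a_w\le4a_{\tilde w}$. Otherwise, take $w'\in[\tilde w,w]$ with $a_{w'}=4a_{\tilde w}$. Then
$$z_w=z_{\tilde w}+(z_{w'}-z_{\tilde w})\frac{a_w-a_{\tilde w}}{3a_{\tilde w}},$$
and (6) follows from $|z_{\tilde w}|\le Ma_{\tilde w}^{3/2}$ and $|z_{w'}|\le8Ma_{\tilde w}^{3/2}$.

Let $s=s(x)\ne0$, $\lambda=\lambda(x)$ and $\tau=3M\lambda$, and let $\tilde w$ be the implicit weight. By stability, $M^2\Psi_{\tilde w}$ is self-concordant. So (2) holds for $\tilde w$ and $h=s$ with parameter $M\lambda$, and a fortiori with $\tau$. Applying (6) to the derivatives of $F$ along $s$, we get
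$$\frac d{dt}\ln\|s\|_{w,x+ts}\le3M\|s\|_{\tilde w,x+ts}\le\frac\tau{1-t\tau}\qquad\forall\,w\in C.$$
Integration gives the hypothesis of item 1 of Lemma 2.1. That lemma now yields both inequalities.

Conversely, assume that $C$ is not stable. Then there are a $C$-pair $(a,z)$ with $a\in\operatorname{int}K$ and a point $\bar w\in\operatorname{conv}C$ for which $Z:=z_{\bar w}/a_{\bar w}^{3/2}$ is as large as we wish. Shortening $\bar w$ increases $Z$, so we take $\bar w$ to be the shortest element of $\operatorname{conv}C$ on its ray. Rescaling the pair, we assume that $a_{\bar w}=1$.

Fix a smooth compactly supported $c_1:\mathbb R^2\to\mathbb R$ with $\|D^3c_1\|\le1$ that equals $\kappa y_1^2y_2$ near $0$, where $\kappa>0$ is an absolute constant. Let $c(y)=\delta^3c_1(y/\delta)$, with $\delta$ so small that $|z_w|\|\nabla^2c\|\le a_w/4$ on $C$. For $y\in\mathbb R^2$ and $v\in\bar w^\perp$, define
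$$F(y,v)=\tfrac12(\|y\|^2+\|v\|^2)\,a+c(y)\,z+v.$$
For $w\in C$ we have $\nabla^2\Psi_w\ge\frac34a_wI$ and $\|D^3\Psi_w\|\le a_w^{3/2}$, so $F$ is $C$-self-concordant. The origin minimizes the strongly convex function $\Psi_{\bar w}$.

Let $x=(y,v)\to0$, with implicit weight $\tilde w$. By (3), $\lambda(x)\le\lambda_{\bar w}(x)\to0$. Hence $\nabla_v\Psi_{\tilde w}(x)\to0$, that is, the projection of $\tilde w$ onto $\bar w^\perp$ tends to $0$. Every cluster point of $\tilde w$ is therefore $\alpha\bar w$ with $\alpha\ge1$. Since $\nabla_y\Psi_{\tilde w}=a_{\tilde w}(y+o(\|y\|))$ and $\nabla^2\Psi_{\tilde w}=a_{\tilde w}(I+o(1))$, we conclude that
$$z_{\tilde w}/a_{\tilde w}\to Z,\qquad\lambda(x)\ge(1-o(1))\|y\|.\tag{7}$$

Now take $y=(\sigma,0)$ and $v=0$, with $\sigma\downarrow0$. Then $\lambda(x)\le\lambda_{\bar w}(x)=(1+o(1))\sigma$. Putting $b=\kappa\sigma z_{\tilde w}/a_{\tilde w}$, the $y$-component of the Newton step of $\Psi_{\tilde w}$ is
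$$s_y=\frac\sigma{1-4b^2}\,(-1+2b^2,\ b).$$
So the line $y+\mathbb Rs_y$ is at distance $(\kappa Z+o(1))\sigma^2$ from the origin. Every admissible step leads to a point $x^+$ with $\Psi_{\bar w}(x^+)\le\Psi_{\bar w}(x)$, whence $x^+\to0$. By (7),
$$\lambda(x^+)\ge(\kappa Z-o(1))\,\lambda(x)^2 .$$
As $Z$ is arbitrarily large, no constant $A$ exists. □

**Corollary 3.3.** *If $K^*$ has no two-dimensional face, the Newton direction is uniformly quadratic for every subbase. If moreover $C$ is flat and $\varepsilon\le1/2$, the steplengths $t_k=1/(1+3\lambda(x^k))$ reach $\lambda(x^k)\le\varepsilon$ within*
$$360\,\Delta(x^0)+\lceil\log_2\log_2(1/\varepsilon)\rceil$$
*steps. Conversely, if $C$ consists of generators of extreme rays and the Newton direction is uniformly quadratic for $C$, then $K^*$ has no two-dimensional face.*

*Proof.* By Lemma 3.1 and Theorem 3.2, only the count needs proof, and there $M=1$. While $\lambda>1/12$, each step lowers every $\Psi_w$, $w\in C$, by more than $1/360$. Afterwards $6\lambda\le1/2$, and each step replaces $6\lambda$ by at most its square. □

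## 4 A bound for arbitrary subbases

Without stability, we alternate between the steps (4) and (5). Long steps contract the decrement when $r(x)$ is small, and short steps use up the gap when it is not.

**Theorem 4.1.** *Let $\Delta(x^0)\le\Delta$ and $0<\varrho<1/2$. Take the long step when $r(x^k)\le\varrho$, and the short step otherwise. Then*
$$\lambda(x^k)\le(4\Delta+2)\,(2\varrho)^k\,\varrho^{-10m\Delta/\varrho^2}.\tag{8}$$
*Consequently, for fixed $C$ and $\Delta$, as $\varepsilon\to0$,*
$$N_C(\varepsilon,\Delta)\le(2+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

*Proof.* As in Auerbach's lemma, choose $w^1,\dots,w^m\in C$ maximizing $|\det(w^1,\dots,w^m)|$. By Cramer's rule, every $w\in C$ has coordinates in $[-1,1]$ in this basis. Hence $\bar w:=\sum_iw^i$ satisfies $\bar w-w\in K^*$ for all $w\in C$.

Since all steps are admissible, $\Psi_{\bar w}(x^k)$ is nonincreasing, and its total decrease is at most $m\Delta$. By (5), each short step lowers it by at least $\varrho^2/10$. So there are at most $10m\Delta/\varrho^2$ short steps. Inequality (8) now follows from (4), (5) and Lemma 2.2.

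Let $L=\ln(1/\varepsilon)$ and $\varrho=(\ln L)/\sqrt L$. The logarithm of the right-hand side of (8) is $O(L/\ln L)-k(\frac12-o(1))\ln L$, which proves the last claim. □

## 5 Subbases with a cusp

A *cusp* of $C$ is a $C$-pair $(b,z)$ with $b\notin\operatorname{int}K$ and $z\ne0$. Thus the projection $w\mapsto(b_w,z_w)$ sends $C$ into the planar region $|Y|\le X^{3/2}$, and the image contains the tip of this region without lying on its axis.

We will show that a cusp makes Theorem 4.1 sharp. In our example, a third-order term raises one scalarization along the full Newton step, as in the Maratos effect [8]. One variable acts as a clock, and renews this obstruction in fresh coordinates as it approaches zero.

**Lemma 5.1.** *Every finite subbase with $m\ge2$ has a cusp. Suppose that $C$ has a cusp and is flat or finite, and let $\delta>0$. Then there are a $C$-pair $(b,z)$, a vector $u$, a number $\beta>0$ and points $w^0,w^1\in C$ such that*
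$$u_w\ge1,\qquad b_w\le\delta,\qquad z_w\le\beta b_w\qquad\forall\,w\in C,$$
$$u_{w^0}=u_{w^1}=1,\qquad b_{w^0}=0,\qquad z_{w^1}=\beta b_{w^1}>0.$$

*Proof.* Let $C$ be flat, with $u_w=1$ on $C$. Take a cusp $(b,z)$, scaled so that $b_w\le\delta$, and with the sign of $z$ chosen so that $z_w>0$ somewhere on $C$. Since $b\notin\operatorname{int}K$, it vanishes at some $w^0\in C$. Since $z_w/b_w\le\sqrt{b_w}$, this ratio attains a positive maximum $\beta$ on $\{w\in C\mid b_w>0\}$, at some $w^1$.

Let $C$ be finite and $m\ge2$ (no cusp exists for $m=1$). Take a small nonzero $b\in\partial K$, and let $\beta=\min\{\sqrt{b_w}\mid w\in C,\ b_w>0\}$ and $z=\beta b$. This is a cusp. Take $u'\in\operatorname{int}K$ whose minimum on $\{w\in C\mid b_w=0\}$ equals $1$, attained at $w^0$. Put $u=u'+tb$, where $t$ is the maximum of $(1-u'_w)/b_w$ over $\{w\in C\mid b_w>0\}$, attained at $w^1$. □

Fix $\Delta>0$ and apply the lemma with $\delta=\min\{1/100,\Delta/10\}$. Then $|z_w|\le b_w/10$ on $C$, and $\beta\le1/10$. For small $\varepsilon$, let
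$$d=\lceil\log_2(1/\varepsilon)\rceil,\qquad\varrho=\frac1{2\sqrt d}.$$
The variable is $x=(\xi,y,v)\in\mathbb R\times\mathbb R^d\times\mathbb R$. For $j=1,\dots,d$, put $\zeta_j=2^j\xi$ and
$$p_j(\xi)=\varrho e^{-\zeta_j},\qquad\bar p_j(\xi)=p_j(\xi)-\xi p_j'(\xi)=\varrho(1+\zeta_j)e^{-\zeta_j}.$$
For $\xi>0$ we have
$$\varrho(1-\zeta_j)\le\bar p_j(\xi)\le\varrho\min\{1,1/\zeta_j\}.\tag{9}$$
Let $P$ be smooth and compactly supported, with $P(\xi,Y)=\langle p(\xi),Y\rangle$ for $|\xi|,\|Y\|<2$. Define
$$G(x)=\tfrac12\xi^2+\tfrac\eta2\|y\|^2-\sqrt\eta\,P(\xi,\sqrt\eta\,y)+\tfrac{\eta^2}2(v-4)^2,\qquad c(y)=\sum_j(y_j-\sin y_j),$$
$$F(x)=G(x)\,u+\tfrac12(\|y\|^2+v^2)\,b+c(y)\,z,\qquad x^0=(1/d,\,0,\,3).$$
Throughout this section, $\varepsilon$ is small, and $\eta>0$ is then chosen small in terms of $\varepsilon$. Constants in $O(\eta)$ and $O(\sqrt\eta)$ may depend on $\varepsilon$.

We first check that $F$ belongs to our class. In the coordinates $(\xi,\sqrt\eta\,y,\eta v)$, the function $G$ has Hessian $I+O(\sqrt\eta)$ and third derivative $O(\sqrt\eta)$. So $u_wG$ is self-concordant for $w\in C$. The remaining part of $\Psi_w$ has second derivative at least $0.9\,b_w\|h_y\|^2$ along $h$, and third derivative at most $b_w^{3/2}\|h_y\|^3$ in absolute value. Hence $F$ is $C$-self-concordant. It is also strongly $K$-convex with Lipschitz second derivative, as required in [7].

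Moreover, $|c(y)|\le\|y\|^2/2$, so $\Psi_w\ge-O(\sqrt\eta)$ everywhere. This gives
$$\Delta(x^0)\le d^{-2}\max_{w\in C}u_w+\tfrac92\delta\le\Delta .$$

Put $H(y)=\frac12\|y\|^2+\beta c(y)$ and $f(x)=H(y)+\frac12v^2$. Then
$$\Psi_w=u_wG+b_wf-(\beta b_w-z_w)c,\qquad\Psi_{w^0}=G,\qquad\Psi_{w^1}=G+b_{w^1}f.\tag{10}$$
For a scalar function $\phi$, write $q_\phi(s)=\nabla\phi^Ts+\frac12s^T\nabla^2\phi\,s$, with derivatives taken at the current point. Let $4\omega>0$ be the minimum of $\varrho\zeta_je^{-\zeta_j}$ over $j\le d$ and $\xi\in[2\varepsilon,1/d]$. Define
$$\Omega=\{x\mid2\varepsilon\le\xi\le1/d,\ \ 0\le y_j\le p_j(\xi)+\omega\ \ \forall j,\ \ 2\le v\le3\}.$$
On $\Omega$ we have $\bar p_j-y_j\ge\frac34\varrho\zeta_je^{-\zeta_j}\ge3\omega$. In particular, $y_j\le\varrho$.

**Lemma 5.2.** *Uniformly for $x\in\Omega$, the Newton direction $s=(s_\xi,s_1,\dots,s_d,s_v)$ satisfies*
$$s_\xi=-\xi+O(\eta),\qquad s_j=\bar p_j(\xi)-y_j+O(\eta),\tag{11}$$
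$$\tfrac12\varrho\zeta_je^{-\zeta_j}\le s_j\le2(\bar p_j-y_j),\qquad0\le-s_v\le\varrho\sum_js_j.\tag{12}$$
*Moreover, $q_f(s)=0$ and $\lambda(x)>\varepsilon$.*

*Proof.* We construct a candidate and verify that it is optimal. Near $\Omega$, $G=g(\xi,y)+\frac{\eta^2}2(v-4)^2$, where
$$g=\tfrac12\xi^2+\eta\big(\tfrac12\|y\|^2-\langle p(\xi),y\rangle\big).$$
For $\mu\in[0,3\eta^2]$, let $(s_\xi,s_y)$ be the Newton step of $g+\mu H$. After the $y$-equations are divided by $\eta$, its linear system is an $O(\eta)$ perturbation of
$$s_\xi=-\xi,\qquad s_y-p'(\xi)s_\xi=p(\xi)-y.$$
This gives (11) and, for small $\eta$, the bounds on $s_j$ in (12).

Since $y_j,s_j\ge0$ and $y_j+s_j/2\le\varrho$, we have $q_c(s_y)\ge0$ and
$$0\le q_H(s_y)\le1.1\sum_js_j(y_j+s_j/2)\le1.1\,\varrho\sum_js_j\le2.2\,d\varrho^2<1.$$
Define $s_v$ by $v+s_v=(v^2-2q_H(s_y))^{1/2}\in[1,3]$. Then $q_f(s)=0$ and $0\le-s_v\le\frac23q_H(s_y)$, which completes (12).

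The quantity $\eta^2(v+s_v-4)+\mu(v+s_v)$ is continuous in $\mu$, negative at $\mu=0$ and nonnegative at $\mu=3\eta^2$. Choose $\mu$ so that it vanishes. Then $s$ minimizes $q_G+\mu q_f$. By (10), this function is $\psi_{\tilde w}(x,\cdot)$ for some $\tilde w\in[w^0,w^1]$, and its minimum value is $q_G(s)\le0$. For every $w\in C$,
$$\psi_w(x,s)=u_wq_G(s)-(\beta b_w-z_w)q_c(s_y)\le q_G(s)=\min_{s'}\psi_{\tilde w}(x,s')\le\theta(x).$$
Hence $s=s(x)$ and $\theta(x)=q_G(s)=-\xi^2/2+O(\eta)$. In particular, $\lambda(x)>\xi/2\ge\varepsilon$. □

Next we bound the admissible steplengths. Write $S_i=\sum_{j=1}^ds_j^i$.

**Lemma 5.3.** *For $x\in\Omega$, every admissible $t$ satisfies $1-t\ge2c_0\varrho^2/S_1$, where $c_0=\beta/6144$.*

*Proof.* Some $j$ has $\zeta_j\in[1,2]$, and then $s_j\ge\varrho/8$ by (12). So $S_2\ge\varrho^2/64$ and $S_3\ge\varrho^3/512$. Also $s_v^2\le\varrho^2dS_2=S_2/4$, whence $s^T\nabla^2f\,s\le2S_2$.

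For $t\in[0,1]$ we have $\cos(y_j+ts_j)\ge1/2$. Since $q_f(s)=0$, Taylor's formula gives
$$f(x+ts)-f(x)\ge-(1-t)S_2+\frac\beta{12}\,t^3S_3.$$
Let $\bar t=1-\beta S_3/(48S_2)$. Then $\bar t^3\ge1/2$, so at $\bar t$ the right-hand side is at least $\beta S_3/48$. This is bounded below by a fixed positive multiple of $d^{-3/2}$.

On the other hand, $G(x+\bar ts)-G(x)\ge\inf G-G(x)\ge-d^{-2}$. By (10), $\Psi_{w^1}(x+\bar ts)>\Psi_{w^1}(x)$ for large $d$. So every admissible $t$ is smaller than $\bar t$. Finally, the Cauchy–Schwarz inequality gives $S_3/S_2\ge S_2/S_1\ge\varrho^2/(64S_1)$. □

**Theorem 5.4.** *Suppose that $C$ has a cusp and is flat or finite. For every fixed $\Delta>0$, as $\varepsilon\to0$,*
$$N_C(\varepsilon,\Delta)=(2+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

*Proof.* The upper bound is Theorem 4.1. For the lower bound, consider an admissible step $x^+=x+ts$ from a point $x\in\Omega$. Since $S_1\le2d\varrho$, Lemma 5.3 bounds $(1-t)\xi$ away from zero, independently of $\eta$. So (11) gives, for large $d$ and small $\eta$,
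$$\xi\ \ge\ \xi^+\ \ge\ \frac{(1-t)\xi}{1+1/d}\ \ge\ \frac{c_0\varrho^2}{S_1}\,\xi\ \ge\ \frac\xi{d^2}.\tag{13}$$

We claim that the iterates starting at $x^0$ stay in $\Omega$ as long as $\xi\ge2\varepsilon$. The coordinates $y_j$ do not decrease. By (11) and the convexity of $p_j$,
$$y_j^+-p_j(\xi^+)\le y_j+ts_j-p_j(\xi)-tp_j'(\xi)s_\xi=(1-t)(y_j-p_j(\xi))+t\,O(\eta)\le\omega.$$
In particular, $y_j^+\le\varrho$ if $\xi^+\ge2\varepsilon$. Summing the last bound in (12) over the steps taken gives $0\le3-v^+\le\varrho\sum_jy_j^+\le1/4$. This proves the claim.

We now show that only $O(\ln d)$ coordinates move significantly in each step. Let $E_j=(\varrho-y_j)/(\varrho\zeta_j)$. By (9) and (11),
$$\varrho-y_j^+\le(1-t)(\varrho-y_j)+2\varrho\zeta_j.$$
Together with (13), this gives $E_j^+\le(1+1/d)E_j+2d^2$. Initially $E_j\le d$, so $E_j\le3(d+2d^3)\le d^4$ during the first $d$ steps in $\Omega$. By (9) and (12), at these steps
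$$s_j\le2\varrho\min\{1,\ d^4\zeta_j,\ 1/\zeta_j\}.$$
The numbers $\zeta_j$ form a geometric progression of ratio $2$. Hence
$$S_1\le2\varrho(4\log_2d+5)\le10\varrho\log_2d.$$

Returning to (13), we obtain $\xi^+\ge\chi\xi$, where
$$\chi=\frac{c_0\varrho}{10\log_2d}=d^{-1/2-o(1)}.$$
Thus, for any admissible steplengths, $x^k\in\Omega$ and $\lambda(x^k)>\varepsilon$ whenever $k\le d$ and $\chi^k/d\ge2\varepsilon$. The largest such $k$ is $(2-o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. □

## 6 Subbases without cusps

For semialgebraic subbases, the absence of cusps yields a weak form of (6), which is enough for a doubly logarithmic bound.

**Lemma 6.1.** *Let $C$ be semialgebraic and without cusps. There are $M\ge1$ and $\gamma\in(0,1]$ with the following property. If $\ell\in(0,1]$ and $(a,z)$ is a $C$-pair with $0<a_w\le1$ on $C$ and $\min_Ca_w\le4\ell^2$, then*
$$|z_w|\le M\ell^\gamma a_w\qquad\forall\,w\in C.$$

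*Proof.* Let $\Gamma(\ell)\le1$ be the supremum of $|z_w|/a_w$ over these pairs and over $w\in C$. Suppose that $\Gamma(\ell)$ does not tend to $0$ with $\ell$. Then there are $\delta>0$, a bounded sequence of $C$-pairs $(a^i,z^i)$ with $\min_Ca_w^i\to0$, and points $w^i\in C$ with $|z^i_{w^i}|\ge\delta a^i_{w^i}>0$. This forces $a^i_{w^i}\ge\delta^2$, and so $|z^i_{w^i}|\ge\delta^3$. Any cluster point of $(a^i,z^i)$ is then a cusp, a contradiction.

By the Tarski–Seidenberg theorem, $\Gamma$ is semialgebraic. A bounded semialgebraic function on $(0,1]$ that tends to $0$ at $0$ is at most $M\ell^\gamma$ for suitable $M$ and $\gamma$, by the Łojasiewicz inequality [1, Section 2.6]. □

**Theorem 6.2.** *If $C$ is semialgebraic and has no cusp, then for $\varepsilon\le1/3$,*
$$N_C(\varepsilon,\Delta)=O\big(1+\Delta+\ln\ln(1/\varepsilon)\big),$$
*with a constant that depends only on $C$.*

*Proof.* Let $\Delta(x)\le\Delta$, let $R$ be as in Lemma 2.2, and suppose that $\lambda=\lambda(x)$ satisfies
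$$0<\lambda^{\gamma/2}\le\frac1{16MR^3}.\tag{14}$$
Then $2R\lambda\le1/2$ and $\tau:=2MR^2\lambda^\gamma\le1$.

Take $y\in\mathcal L(x)$ with $h=y-x\ne0$, and $t\in[0,1]$. Item 2 of Lemma 2.2 and the triangle inequality give $\|h\|_{x+th}\le2R$. By item 3, some $w\in C$ has $\|h\|_{w,x}\le2R\lambda$, and then $\|h\|_{w,x+th}\le4R\lambda$ by (2). So Lemma 6.1 applies, with $\ell=\lambda$, to the derivatives of $F$ at $x+th$ along $h/(2R)$. It gives
$$\Big|\frac d{dt}\ln\|h\|_{w,x+th}\Big|\le2RM\lambda^\gamma=\frac\tau R\qquad\forall\,w\in C.\tag{15}$$
In particular, $\|h\|^2_{\tilde w,x+th}\ge e^{-2\tau}\|h\|^2_{\tilde w,x}$, and Taylor's formula yields
$$\Psi_{\tilde w}(x)-\Psi_{\tilde w}(y)\le e^{2\tau}\lambda^2/2\qquad\forall\,y\in\mathcal L(x).\tag{16}$$

The set $\mathcal L(x)$ is closed, because $F$ is bounded on it. Let $t^*$ be the largest admissible steplength in $[0,1]$. By (4) and Lemma 2.2, $t^*\ge1/R$. Applying (15) to $h=t^*s(x)$, we see that the hypothesis of item 1 of Lemma 2.1 holds for every $t\le t^*$ with $t\tau<1$. If $t^*\le1/(1+\tau)$, that lemma would give a strict decrease of every $\Psi_w$, $w\in C$, at $t^*$, contradicting maximality. Hence $t^*>1/(1+\tau)$, and the step to $x^+=x+s(x)/(1+\tau)$ lowers every such $\Psi_w$ by at least $\lambda^2/(2+2\tau)$.

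By (4), a long step from $x^+$ would lower them by a further $\lambda(x^+)^2/(2R)$. Comparing the total with (16), and using (14), we obtain
$$\lambda(x^+)^2\le R\Big(e^{2\tau}-\frac1{1+\tau}\Big)\lambda^2\le8R\tau\lambda^2=16MR^3\lambda^{2+\gamma}\le\lambda^{2+\gamma/2}.$$
So, once (14) holds, $O(1+\ln\ln(1/\varepsilon))$ steps suffice. By (8) with $\varrho=1/4$, either (14) or $\lambda=0$ is reached in $O(1+\Delta)$ steps. □

Combining Corollary 3.3 with Theorems 5.4 and 6.2, we obtain the following classification.

**Corollary 6.3.** *Let $C$ be a flat semialgebraic subbase consisting of generators of extreme rays of $K^*$, and fix $\Delta>0$. Exactly one of the following holds.*

1. *$K^*$ has no two-dimensional face. The Newton direction is uniformly quadratic, with absolute constants.*
2. *$K^*$ has a two-dimensional face and $C$ has no cusp. The Newton direction is not uniformly quadratic, but $N_C(\varepsilon,\Delta)=O(\ln\ln(1/\varepsilon))$.*
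3. *$C$ has a cusp, and $N_C(\varepsilon,\Delta)=(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.*

All three cases occur. Case 1 includes the Lorentz cones with $m\ge3$, whose nonzero proper faces are rays. It also includes the real and complex semidefinite cones, whose faces have dimensions $j(j+1)/2$ and $j^2$.

Case 3 includes all polyhedral cones with $m\ge2$. It also includes any product $K_1\times K_2$ with a subbase as in the corollary: if $u=(u^1,u^2)$ equals $1$ on $C$, then $b=z=(0,u^2)$ is a cusp. So two copies of a Lorentz cone behave like the Pareto cone, although a single copy behaves like the scalar case.

For case 2, take a rational $p>1$ and let $K^*$ be generated by the arc
$$C_p=\{(1,\alpha,\alpha')\mid\alpha^p+\alpha'^p=1,\ \ \alpha,\alpha'\ge0\}.$$
Its endpoints span a two-dimensional face. If $p\ge3/2$, the inequalities $0\le1-\alpha\le\alpha'^p\le\alpha'^{3/2}$ exhibit a cusp.

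If $p<3/2$, let $(b,z)$ be a $C_p$-pair with $b$ vanishing at some point of the arc. At an interior point, $b_w$ vanishes to second order and hence $z_w$ to third order. Since the curvature there is nonzero, $z=0$. At the endpoint $(1,1,0)$ we have $z_w=O(\alpha'^{3/2})$ and $\alpha=1-\alpha'^p/p+o(\alpha'^p)$, which again forces $z=0$. The other endpoint is symmetric.

These cones are therefore in case 2 for $1<p<3/2$ and in case 3 for $p\ge3/2$, although they all have the same face lattice. We have not determined the best uniform order of convergence in case 2.

## References

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[2] J. Chen, J. Liu, L. Tang and X. Yang, *First-order methods for unconstrained vector optimization problems: a unified majorization-minimization perspective*, arXiv:2407.13245.

[3] L.E. Dubins, *On extreme points of convex sets*, J. Math. Anal. Appl., 5 (1962), pp. 237-244.

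[4] Y. Efroni, B. Kretzu, D. Jiang, J. Bhandari, Z. Zhu and K. Ullrich, *Aligned multi objective optimization*, arXiv:2502.14096.

[5] J. Fliege, L.M. Graña Drummond and B.F. Svaiter, *Newton's method for multiobjective optimization*, SIAM J. Optim., 20 (2009), pp. 602-626.

[6] D. Ghosh, *Cubic regularization technique of the Newton method for vector optimization*, arXiv:2505.11911.

[7] L.M. Graña Drummond, F.M.P. Raupp and B.F. Svaiter, *A quadratically convergent Newton method for vector optimization*, Optimization, 63 (2014), pp. 661-677.

[8] N. Maratos, *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*, Ph.D. thesis, University of London, 1978.

[9] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[10] H. Tanabe, E.H. Fukuda and N. Yamashita, *New merit functions for multiobjective optimization and their properties*, Optimization, 73 (2024).

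[11] J. Wang, Y. Hu, C.K.W. Yu, C. Li and X. Yang, *Extended Newton methods for multiobjective optimization: majorizing function technique and convergence analysis*, SIAM J. Optim., 29 (2019), pp. 2388-2421.

[12] Y. Wu, Y. Wang and Y. Hu, *Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization*, arXiv:2606.30250.
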